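\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Pc}{(\mathcal{P}_c^{p})}
\newcommand{\Ll}{(\mathcal{L}_{\lambda}^{p})}
\newcommand{\SP}{S_{\mathcal{P}}}
\newcommand{\SL}{S_{\mathcal{L}}}

\begin{document}

\title{$\ell_p$-Regularized Least Squares $(0<p<1)$\\
and a Two-Point Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares can be regularized by the $\ell_p$ quasi-norm ($0<p<1$)
through (i) a constraint or (ii) a penalty. A theorem of Yukawa and Amari
states that the penalized solution path is a proper subset of the
constrained one. A short proof is given that uses no derivatives, no
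optimality conditions, and no analysis of supports. A single multiplier is
examined, namely the one at which the origin ties with a better-fitting
point. Every small nonzero vector loses to the origin above that multiplier
and to the other point below it. Nothing is assumed about rank or
uniqueness, and the proof applies to every finite convex loss that is not
minimized at the origin. The same comparison gives the exact size of the
jump of the penalized path at the origin.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the global minima of two regularized least squares
problems. Given $\bs{X}\in\real^{n\times d}$, $\bs{y}\in\real^d$, and
$0<p<1$, let
\begin{equation}
\varphi(\bb):=\frac12\|\bs{X}^{\sf T}\bb-\bs{y}\|_2^2,\qquad
F_p(\bb):=\frac1p\sum_{i=1}^n|\beta_i|^p,\qquad \bb\in\real^n .
\end{equation}
The \emph{constrained problem}, with a budget $c\ge0$, is
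\begin{equation}
\Pc\qquad \text{minimize }\varphi(\bb)\ \text{ subject to }F_p(\bb)\le c,
\end{equation}
and the \emph{penalized problem}, with a multiplier $\lambda\ge0$, is
\begin{equation}
\Ll\qquad \text{minimize }f_\lambda(\bb):=\varphi(\bb)+\lambda F_p(\bb).
\end{equation}
A \emph{solution} always means a global minimum. The \emph{$\Pc$-path}
$\SP$ is the set of all solutions of $\Pc$ for all $c\ge0$, and the
\emph{$\Ll$-path} $\SL$ is defined likewise.

In the convex case of $p=1$, the two paths coincide. For $p<1$, Yukawa and
Amari found that $\SL$ is a proper subset of $\SP$
\cite[Theorem~1]{ya}.\footnote{This is the statement designated in
\cite{ya} as the main result on solution paths, and the first of the key
findings listed there. The later results of \cite{ya}, on critical paths
and orthogonal matching pursuit, are separate statements and are not
treated here. All numbers and comments refer to the 2013 arXiv version.}
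Their route is local. They describe the local minima by first- and
second-order conditions on the support \cite[Lemma~1]{ya}, and then argue
that the origin is isolated among the local minima of $f_\lambda$
\cite[Lemma~2]{ya}. The isolation is argued for a fixed $\lambda>0$, whereas
the theorem calls for one neighborhood that serves for all $\lambda$.
First-order conditions cannot provide it, because nonzero critical points
approach the origin as $\lambda\to0$ (see Example~\ref{ex:1d}). The lower
bounds of Chen, Xu, and Ye \cite{cxy} on the nonzero entries of local minima
also vanish as $\lambda\to0$. The local route can be completed by
eliminating $\lambda$ between the first- and second-order conditions, as
Chen, Lu, and Pong do in one dimension \cite[Example~3.1]{clp}. We know of
no other proof of the general theorem.

In this paper, we dispense with the description of local minima altogether.
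We prove one inequality at one multiplier, and carry it to all the other
multipliers by the fact that $f_\lambda(\bb)$ is affine in $\lambda$. The
ingredients have the following precedents. The inclusion $\SL\subset\SP$ is
Everett's theorem \cite{everett}, and the principle that multipliers miss
the nonconvex parts of a trade-off curve is also found there. The local
minimality of the origin for a fixed $\lambda>0$ appears in \cite{cxy,ya}.
The multiplier at which the origin ties with an exact solution of
$\bs{X}^{\sf T}\bb=\bs{y}$ is used in \cite[Theorem~1(3)]{cgwy} to rule out
the zero solution. Comparison of the lines $\lambda\mapsto f_\lambda(\bb)$
is a standard tool for $\ell_0$ regularization \cite{soussen,nikolova}. Our
contribution is the observation that two such lines settle the theorem. None
of these results is invoked in the proofs.

The paper has two parts. The first (Section~\ref{sec:paths}) contains the
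whole proof of the theorem. The second (Section~\ref{sec:jump}) is a
supplement, which shows that the comparison is sharp when the second point
is chosen optimally.

\section{Global Solution Paths}\label{sec:paths}

Put $\bs{b}:=\bs{X}\bs{y}$. Expanding the square gives
\begin{equation}\label{eq:expand}
\varphi(\bb)-\varphi(\zero)
=-\bs{b}^{\sf T}\bb+\frac12\|\bs{X}^{\sf T}\bb\|_2^2 .
\end{equation}
In particular, if $\bs{b}\ne\zero$, then
\begin{equation}\label{eq:descent}
\varphi(t\bs{b})<\varphi(\zero)\quad\text{for all sufficiently small }t>0 .
\end{equation}

\subsection{Main Theorem}

\begin{theorem}[Proper inclusion of the paths]\label{thm:main}
Let $0<p<1$ and $\bs{b}\neq\zero$. Then $\SL$ is a proper subset of $\SP$.
Moreover, there is a $c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] No $\bb$ with $0<F_p(\bb)<c_0$ belongs to $\SL$.
\item[(b)] For every $c\in(0,c_0)$, problem $\Pc$ has a solution, and none
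of its solutions belongs to $\SL$.
\end{enumerate}
\end{theorem}

The condition $\bs{b}\ne\zero$ says that the origin is not an ordinary least
squares (OLS) solution. It is tacit in \cite{ya}, and it is necessary.
Indeed, if $\bs{b}=\zero$, then the origin minimizes $\varphi$ by
\eqref{eq:expand} and is feasible for every $c$. Every solution of $\Pc$
then minimizes $\varphi=f_0$, so that $\SP\subset\SL$.

The idea of the proof can already be seen in the one-dimensional problem of
\cite[Example~1]{ya}.

\begin{example}[Two-point comparison for 1D case]\label{ex:1d}
Let $f_\lambda(\beta)=\frac12(\beta-1)^2+2\lambda|\beta|^{1/2}$. Every
$\beta\in(0,1)$ is a critical point of $f_\lambda$ for
$\lambda=(1-\beta)\sqrt\beta$, so the first-order condition excludes none of
them. Look instead at $\lambda=1/4$, where the points $0$ and $1$ tie with
the value $1/2$. Every $\beta\in(0,1/4)$ is worse than both, since
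$f_{1/4}(\beta)-1/2>\sqrt\beta/2-\beta>0$. Raising $\lambda$ favors $0$ over
$\beta$, and lowering $\lambda$ favors $1$ over $\beta$. Hence $\beta$ is
never a solution of the penalized problem, although it solves the
constrained problem with $c=2\sqrt\beta$.
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\emph{Proof of the inclusion:}
If $\bb$ minimizes $f_\lambda$ and $F_p(\bs{u})\le F_p(\bb)$, then
$\varphi(\bs{u})-\varphi(\bb)\ge\lambda\,(F_p(\bb)-F_p(\bs{u}))\ge0$.
Thus $\bb$ solves $\Pc$ with $c=F_p(\bb)$.

\medskip
\noindent\emph{Proof of (a):}
By \eqref{eq:descent}, we can fix $\bs{z}$ with
$\varphi(\bs{z})<\varphi(\zero)$. It ties with the origin at the multiplier
$\mu:=(\varphi(\zero)-\varphi(\bs{z}))/F_p(\bs{z})>0$. By \eqref{eq:expand},
\begin{equation}\label{eq:bound}
f_\mu(\bb)-f_\mu(\zero)\ \ge\
\sum_{i=1}^n|\beta_i|^p\Bigl(\frac{\mu}{p}-|b_i|\,|\beta_i|^{1-p}\Bigr).
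\end{equation}
Since $p<1$ and $|\beta_i|^p\le pF_p(\bb)$, all the parentheses are positive
when $F_p(\bb)$ is small. Hence there is a $c_0\in(0,F_p(\bs{z})]$ such that
\begin{equation}\label{eq:tie}
f_\mu(\bb)>f_\mu(\zero)=f_\mu(\bs{z})
\qquad\text{whenever }0<F_p(\bb)<c_0 .
\end{equation}
For such a $\bb$, we have $F_p(\zero)<F_p(\bb)<F_p(\bs{z})$. Therefore
$f_\lambda(\bb)-f_\lambda(\zero)$ is increasing in $\lambda$ and
$f_\lambda(\bb)-f_\lambda(\bs{z})$ is decreasing in $\lambda$, so that
\begin{equation}\label{eq:two}
f_\lambda(\bb)>f_\lambda(\zero)\ \text{ for }\lambda\ge\mu,
\qquad
f_\lambda(\bb)>f_\lambda(\bs{z})\ \text{ for }\lambda\le\mu .
\end{equation}
Thus $\bb\notin\SL$.

\medskip
\noindent\emph{Proof of (b):}
For $0<c<c_0$, problem $\Pc$ has a solution because its feasible set is
compact. Every solution is nonzero by \eqref{eq:descent}, and so lies
outside $\SL$ by (a). In particular, the inclusion is proper.
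\hfill$\Box$

\begin{remark}[Behavior at the origin]\label{rem:origin}
The solutions of $\Pc$ for $c>0$ are nonzero and tend to the origin as
$c\to0$. By (a), the nonzero solutions of $\Ll$ stay away from the origin,
uniformly in $\lambda\ge0$. The continuity and discontinuity statements of
\cite[Lemma~2]{ya} are thus recovered as well.
\end{remark}

\begin{remark}[Other losses]\label{rem:convex}
The proof applies to any convex $\varphi:\real^n\to\real$ that is not
minimized at the origin. Such a function is continuous. If $-\bs{b}$ is a
subgradient at the origin, then
$\varphi(\bb)-\varphi(\zero)\ge-\bs{b}^{\sf T}\bb$, which is all that
\eqref{eq:bound} needs. A point $\bs{z}$ with
$\varphi(\bs{z})<\varphi(\zero)$ exists by assumption, and the inequality
$\varphi(t\bs{z})<\varphi(\zero)$ for $0<t\le1$ replaces \eqref{eq:descent}.
This covers nonsmooth losses such as $\|\bs{X}^{\sf T}\bb-\bs{y}\|_1$, to
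which the Hessian conditions do not apply.
\end{remark}

\section{Jump at the Origin}\label{sec:jump}

Any point that fits better than the origin could serve as $\bs{z}$ in
Section~\ref{sec:paths}. We now make the best choice. For $\bb\ne\zero$,
define the gain per unit of penalty by
$\rho(\bb):=(\varphi(\zero)-\varphi(\bb))/F_p(\bb)$, so that
\begin{equation}\label{eq:rho}
f_\lambda(\bb)-f_\lambda(\zero)=(\lambda-\rho(\bb))\,F_p(\bb).
\end{equation}
The maximum of $\rho$ is the analogue of the largest critical parameter in
$\ell_0$ regularization \cite{nikolova}.

\begin{theorem}[Exact size of the jump]\label{thm:jump}
Let $0<p<1$ and $\bs{b}\ne\zero$. Then $\rho$ attains a maximum
$\lambda_{\rm gl}>0$, and $F_p$ attains a minimum $c_{\rm gl}>0$ on the set
of maximizers of $\rho$. Furthermore:
\begin{enumerate}
\item[(a)] The origin is the only solution of $\Ll$ for
$\lambda>\lambda_{\rm gl}$, and is not a solution for
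$\lambda<\lambda_{\rm gl}$.
\item[(b)] The least positive value of $F_p$ on $\SL$ is $c_{\rm gl}$. Hence
$c_{\rm gl}$ is the largest admissible $c_0$ in Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof:}
Take $\bs{z}$, $\mu=\rho(\bs{z})$, and $c_0$ as in \eqref{eq:tie}. If
$\rho(\bb)\ge\mu$, then $F_p(\bb)\ge c_0$ by \eqref{eq:tie} and
\eqref{eq:rho}, and $F_p(\bb)\le\varphi(\zero)/\mu$ because $\varphi\ge0$.
These two bounds define a compact set that contains $\bs{z}$ and on which
$\rho$ is continuous. The maximizers of $\rho$ therefore form a nonempty
compact set that excludes the origin. Let $\bs{z}_{\rm gl}$ minimize $F_p$
on this set.

Statement (a) is read off from \eqref{eq:rho}, which also shows that
$\bs{z}_{\rm gl}$ minimizes $f_{\lambda_{\rm gl}}$. Thus $F_p$ takes the
value $c_{\rm gl}$ on $\SL$. If $0<F_p(\bb)<c_{\rm gl}$, then
$\rho(\bb)<\lambda_{\rm gl}$. Hence \eqref{eq:tie}, and with it
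\eqref{eq:two}, holds with
$(\bs{z}_{\rm gl},\lambda_{\rm gl},c_{\rm gl})$ in place of
$(\bs{z},\mu,c_0)$. This gives $\bb\notin\SL$ and proves (b).
\hfill$\Box$

\begin{example}[Jump for 1D case]
In Example~\ref{ex:1d}, $\rho$ is negative for $\beta<0$ and equals
$\sqrt\beta\,(2-\beta)/4$ for $\beta>0$. Its only maximizer is $\beta=2/3$.
The penalized solution therefore jumps from $0$ to $2/3$ at
$\lambda_{\rm gl}=\sqrt{2/27}\approx0.272$, in agreement with the range
$(0.2,0.3)$ reported in \cite[Example~1]{ya}.
\end{example}

\section{Conclusion}

This paper compared the solution paths of $\Pc$ and $\Ll$ by means of
function values alone. The findings are the following.
\begin{enumerate}
\item Proper inclusion: the $\Ll$-path is a proper subset of the $\Pc$-path
exactly when $\bs{X}\bs{y}\ne\zero$. Properness rests on the single estimate
\eqref{eq:bound} and the two-point comparison \eqref{eq:two}
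(Theorem~\ref{thm:main}).
\item Uniformity: the $\Ll$-path misses a punctured neighborhood of the
origin that does not depend on $\lambda$, and smoothness of the loss plays
no part in this (Remarks~\ref{rem:origin} and \ref{rem:convex}).
\item Sharpness: with the best comparison point, the argument gives the
exact multiplier and size of the jump (Theorem~\ref{thm:jump}).
\end{enumerate}

\end{document}
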